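\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inter}{\operatorname{int}}

\begin{document}

\begin{center}
{\bf FINANCIAL FRICTION WITH SEVERAL STOCKS\\[4pt]
AND NON-CONVEX HOLDING REGIONS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider growth-optimal investment in a bond and $n\ge2$ log-normal
stocks, with proportional costs on trades against the bond, and without
borrowing or short sales. We prove that the region where it is optimal not to
trade is not convex, provided that the optimal growth rate exceeds what could
be earned without friction after leaving out any one security. This covers all
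sufficiently small costs when the frictionless optimum holds every security.
In the model problem for the limit of small costs, the region is non-convex as
soon as two stocks are correlated. For that problem we also show that controls
derived from a potential, which reach the optimum for one stock, do so only if
the noise and risk matrices are both diagonal.
\end{abstract}

\section{Introduction}

This paper asks what becomes of the optimal holding interval when there is
more than one stock. With one stock and proportional friction, the
growth-optimal investor keeps the fraction of wealth in stock inside an
interval and trades only at its ends~\cite{TKA}. Aurell and
Muratore-Ginanneschi~\cite{AM} obtained this strategy from the stationary
Fokker-Planck equation. They optimized over confining potentials, found a pit
with a flat bottom and vertical walls, and checked the answer against the
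Hamilton-Jacobi-Bellman equation. With several stocks one would expect a
convex pit, with one buying wall and one selling wall for each stock. We show
that this picture is wrong. Under the condition stated in the abstract, the
holding region for $n\ge2$ log-normal stocks is not convex, whatever the
non-degenerate covariance matrix (Theorem~\ref{t:market}). In the model
problem for small costs it can be convex only if the stocks are uncorrelated
(Theorem~\ref{t:model}). In the same problem, potentials reach the optimum
only if the coordinates decouple completely (Theorem~\ref{t:pot}).

The shape of the holding, or no-trade, region for several stocks is an old
problem with no general analytic solution; see~\cite{EPB}. The region is a box
for uncorrelated stocks and exponential utility~\cite{Liu}, and a
parallelogram in a multi-period mean-variance model~\cite{MDN}. In discrete
time it need not be convex~\cite{AK}. For diffusions it has mostly been
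studied numerically~\cite{AMS,AST,MK}. Possama\"{\i}, Soner and
Touzi~\cite{PST} derived the small-cost problem rigorously for investment with
consumption. They describe the computed region for two correlated stocks
traded against cash as a parallelogram, and report an apparent loss of
convexity when direct exchanges between stocks are added. By
Theorem~\ref{t:model}, convexity is lost already without such exchanges. Chen
and Dai~\cite{CD} proved that the region has distinct corners. Recent work on
regularity and on the case of two stocks includes~\cite{CQ,Two}. We know of no
earlier proof of non-convexity in the diffusion model.

The first two theorems come from one local fact, Proposition~\ref{p:edge},
which says roughly that two walls cannot meet at an obtuse angle. No
smoothness of the walls is assumed in the theorems. The tools are classical:
the use of convexity to get smooth fit~\cite{SS}, maximum principles for
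second differences~\cite{Kor,Hynd}, relaxed limits~\cite{CIL}, Hopf's barrier
and Harnack's inequality~\cite{GT}.

\section{Several stocks, a bond and transaction costs}
\label{s:setup}

We take the bond as numeraire. The investor has $x_0\ge0$ in the bond and
$x_i\ge0$ in stock $i$, $1\le i\le n$. The stocks have mean returns $\mu$ and
a positive definite covariance matrix $\Sigma$. Between trades the holdings
therefore diffuse with generator
\begin{equation}
L=\frac12\sum_{i,j=1}^n\Sigma_{ij}x_ix_j\partial_i\partial_j
+\sum_{i=1}^n\mu_ix_i\partial_i .
\end{equation}
Buying or selling stock $i$ moves $x$ along one of the {\it trades}
\begin{equation}
g_i^+=e_i-(1+\gamma_i^+)e_0,\qquad g_i^-=(1-\gamma_i^-)e_0-e_i ,
\end{equation}
where $\gamma_i^+\ge0$, $0\le\gamma_i^-<1$ and $\gamma_i^++\gamma_i^->0$. Let
$\lambda$ be the optimal long-term growth rate of expected logarithmic wealth.
We call this the {\it full problem}.

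Without friction, constant fractions $\pi$ in the simplex
$\Delta=\{\pi\in\R^n:\pi_i\ge0,\ \sum\pi_i\le1\}$ give the growth rate
$G(\pi)=\mu\cdot\pi-\frac12\pi^T\Sigma\pi$. We shall assume that
\begin{equation}
\lambda>\max_{\pi\in\partial\Delta}G(\pi).
\label{eq:N}
\end{equation}
Suppose that $\pi^*=\Sigma^{-1}\mu$ is interior to $\Delta$. Rebalancing to
$\pi^*$ at short fixed intervals shows that $\lambda\to G(\pi^*)$ as the costs
tend to zero. So (\ref{eq:N}) then holds for all sufficiently small costs.

In the {\it model problem} a deviation $x\in\R^n$ diffuses with generator
$L=\sum A_{ij}\partial_i\partial_j$ and causes a loss $\frac12x^TBx$ per unit
time. It can be moved along the trades $\pm e_i$ at cost $c_i>0$ per unit
length. The matrices $A$ and $B$ are positive definite. For $n=1$ this is the
model problem of~\cite{AM}. The small-cost limit of the market corresponds
to~\cite{PST}
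\begin{equation}
B=\Sigma,\qquad A=\tfrac12\Pi\Sigma\Pi,\qquad
\Pi=\operatorname{diag}(\pi^*)-\pi^*\pi^{*T}.
\label{eq:AB}
\end{equation}

Both problems lead to a Hamilton-Jacobi-Bellman equation of the form
\begin{equation}
\min\Big\{Lw+f,\ \min_g P_g\Big\}=0,\qquad P_g=c_g+g\cdot\nabla w ,
\label{eq:HJB}
\end{equation}
on a set $X$. Here $g$ runs over the $2n$ trades, and we call $P_g$ the
{\it slack} of $g$. The data are as follows.
\begin{center}
\begin{tabular}{l|cccc}
 & $X$ & $f$ & $c_g$ & condition on $w$\\ \hline
full & $[0,\infty)^{n+1}\setminus\{0\}$ & $\lambda$ & $0$ & $w(tx)=w(x)-\log t$\\
model & $\R^n$ & $\frac12x^TBx-\Lambda$ & $c_i$ &
$w(x)/\sum c_i|x_i|\to1$ as $|x|\to\infty$
\end{tabular}
\end{center}
Put $K=\{p: c_g+g\cdot p\ge0\hbox{ for all }g\}$. In the model problem $K$ is
a box. In the full problem it is the cone whose non-zero elements satisfy
$p_0<0$ and $1-\gamma_i^-\le p_i/p_0\le1+\gamma_i^+$.

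A $C^2$ function $\varphi$ {\it touches} a function $U$ from below (above) at
$x$ if $U-\varphi$ has a local minimum (maximum) there. By a {\it solution} of
(\ref{eq:HJB}) we mean a continuous convex function $w$ on $X$ which satisfies
the condition in the table and the usual viscosity inequalities:
\begin{itemize}
\item[(a)] At an interior point of $X$, all subgradients of $w$ lie in $K$,
and $L\varphi+f\ge0$ if $\varphi$ touches $w$ from above.
\item[(b)] At any point of $X$, $L\varphi+f\le0$ if $\varphi$ touches $w$ from
below and $\nabla\varphi\in\inter K$.
\end{itemize}
In the full problem $-w$ is the relative value of a position, obtained from
discounted value functions as the discount rate vanishes; see~\cite{AST}. In
the model problem there is exactly one constant $\Lambda$, the optimal loss
rate, for which a solution exists~\cite[Theorems 3.1 and 3.2]{PST}. We use no
uniqueness of $w$.

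The {\it holding region} $\Omega$ is the set of points of $X$ at which $w$ has
a subgradient in $\inter K$. We shall see that it is the set where all slacks
are positive, so that every trade is strictly unfavourable. In the full
problem it is a cone, which is convex if and only if the corresponding set of
wealth fractions is convex.

\begin{theorem}
\label{t:market}
In the full problem, let $n\ge2$ and assume (\ref{eq:N}). Then no solution has
a convex holding region.
\end{theorem}

\begin{theorem}
\label{t:model}
In the model problem, if $B$ is not diagonal then no solution has a convex
holding region. If $B$ is diagonal, there is a solution whose holding region
is a box.
\end{theorem}

The second half of Theorem~\ref{t:model} is elementary; compare
\cite[Example 3.1]{PST}. Put $d_i=(3c_iA_{ii}/B_{ii})^{1/3}$, and let $v_i$ be
an even function with $2A_{ii}v_i''(t)=B_{ii}(d_i^2-t^2)_+$. Then
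$w=\sum v_i(x_i)$ is a solution, with
\begin{equation}
\Omega=\prod_i(-d_i,d_i),\qquad
\Lambda=\frac12\sum_i\big(9B_{ii}A_{ii}^2c_i^2\big)^{1/3}.
\label{eq:box}
\end{equation}

\section{The shape of the holding region}
\label{s:shape}

We treat the two problems together until subsection~\ref{ss:model}. Throughout,
$w$ is a solution, $n\ge2$, and (\ref{eq:N}) is assumed in the full problem. We
first collect the regularity that follows from the equation. Then we study a
single wall, and then the place where it meets another.

The free motion has a family of symmetries. Put
\begin{equation}
T_bx=x+b\quad\hbox{(model)},\qquad
T_bx=\big((1+b_i)x_i\big)_{i=0}^n\quad\hbox{(full)}.
\end{equation}
In both cases $L(u\circ T_b)=(Lu)\circ T_b$, and $x$ is the midpoint of $T_bx$
and $T_{-b}x$. Where $w$ is smooth we write
\begin{equation}
H_a(x)=\frac{d^2}{dt^2}\,w(T_{ta}x)\Big|_{t=0}\ \ge0 .
\end{equation}

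\subsection{Hamilton-Jacobi-Bellman}

Let $X'=\R^n$ in the model problem. In the full problem let $X'$ be the open
cone of all $x\in\R^{n+1}$ with $p\cdot x<0$ for every $p\in K\setminus\{0\}$.
It contains $X$, and its closure contains no line.

\begin{lemma}
\label{l:reg}
(i) In the model problem $\Omega$ is bounded. In the full problem all
coordinates are positive on $\Omega$, and their ratios are bounded.

(ii) $\Omega$ is open and connected. On $\Omega$ the function $w$ is analytic,
$Lw+f=0$ and $D^2w>0$. The map $\nabla w:\Omega\to\inter K$ is a
diffeomorphism.

(iii) $w$ extends to a convex function on $X'$ with locally Lipschitz gradient
in $K$, which tends to $+\infty$ at $\partial X'$. Moreover
$\Omega=\{x\in X':P_g(x)>0\hbox{ for all }g\}$. In the model problem
$\nabla w$ is globally Lipschitz.
\end{lemma}

\begin{proof}
Let $p\in\inter K$. The function $w(x)-p\cdot x$ attains its minimum on $X$,
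and $\Omega$ is the set of all such minimum points $x$. In the model problem,
(b) with a linear test function gives $f(x)\le0$. In the full problem,
homogeneity gives $p\cdot x=-1$ and shows that $-\log(-p\cdot x')$, as a
function of $x'$, touches $w$ from below at $x$. Then (b) gives
$G(\pi)\ge\lambda$, where $\pi_i=-p_ix_i$. By (\ref{eq:N}), all the numbers
$-p_ix_i$, $0\le i\le n$, are bounded away from zero. Their sum is one and the
ratios of the $p_i$ are bounded, so (i) follows.

Suppose $w$ had two subgradients at $x\in\Omega$. It would then have two, say
$p\pm q$, in $\inter K$. For every $M$ the function
$p\cdot h+M(q\cdot h)^2$ of $h=x'-x$ would touch $w$ from below at $x$. Now
$L(q\cdot h)^2>0$ at $x$. In the full problem this is because $q\cdot x=0$, so
that $q_i\ne0$ for some $i\ge1$. Large $M$ contradicts (b). Hence $w$ is
differentiable on $\Omega$, and $\Omega$ is open by upper semicontinuity of
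the subdifferential.

On $\Omega$ the equation $Lw+f=0$ holds in the viscosity sense. It is elliptic
with constant coefficients, in the full problem for $w+\log x_0$ in the
variables $\log(x_i/x_0)$. So $w$ is analytic there, and
\begin{equation}
LH_a=-a^TBa\quad\hbox{(model)},\qquad LH_a=0\quad\hbox{(full)}.
\label{eq:Ha}
\end{equation}
Let $a\ne0$. In the model problem the maximum principle gives $H_a>0$. In the
full problem $H_a$ is homogeneous of degree zero. If it vanishes at $x$, it
vanishes on the component of $\Omega$ containing $x$. Then $\nabla w$ is
constant along the curve $(e^{ta_i}x_i)_i$, which therefore never leaves
$\Omega$. By (i) all $a_i$ are equal. But then $H_a=a_0^2>0$ by homogeneity, a
contradiction. Thus $D^2w>0$ on $\Omega$. The minimum points above are
consequently unique, which proves (ii).

Convexity and $Lw+f=0$ bound $D^2w$ on $\Omega$. In the full problem this
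holds where $|x|$ is bounded above and below: the equation bounds the block of
stock indices, and $D^2w\,x=-\nabla w$ bounds the remaining entries. Hence the
Legendre transform $w^*(p)=\sup_X(p\cdot x-w)$ is uniformly convex on $K$ in
the model problem, and on compact convex subsets of $K\setminus\{0\}$ in the
full problem. By (a),
\begin{equation}
w(x)=\sup_{p\in K}\big(p\cdot x-w^*(p)\big)
\label{eq:ext}
\end{equation}
in the interior of $X$. We use this formula on $X'$. In the full problem it
reads
\[
w(x)=\max_{p\in K,\ p_0=-1}\big[-\log(-p\cdot x)-1-w^*(p)\big],
\]
which is finite on $X'$ and blows up at the boundary. By uniform convexity the
maximizer in (\ref{eq:ext}), which is $\nabla w(x)$, is unique and has the
stated Lipschitz property. If it lies in $\inter K$, then
$x=\nabla w^*(p)\in\Omega$.
\end{proof}

The slack $P_g$ is non-negative and, by convexity, non-decreasing along $g$.
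If it vanishes at $x$, then $w$ is affine on the ray $x-tg$, $t\ge0$. A
differentiable convex function has constant gradient on a segment where it is
affine. Therefore
\begin{equation}
P_g(x)=0\quad\Longrightarrow\quad\nabla w(x-tg)=\nabla w(x)\quad(t\ge0).
\label{eq:ray}
\end{equation}

\subsection{A single wall}

Fix a trade $g$, in stock $i$ say. Let $O_g$ be the open set of interior
points of $X$ at which all slacks other than $P_g$ are positive.

In the model problem put $E=\R^n$. In the full problem put $E=\{m=1\}$, where
$m(x)=x_0+(1\pm\gamma_i^\pm)x_i$ for $g=g_i^\pm$, so that $m(g)=0$. In both
cases $E$ has dimension $n$, and $\overline\Omega\cap E$ is a compact subset
of the interior of $X$. Choose affine coordinates
$(y,z)\in\R^{n-1}\times\R$ on $E$ in which $g=(0,-1)$. Thus the trade pushes
vertically downwards.

In the full problem we extend test functions from $E$ by homogeneity of degree
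zero. Then $L$ acts on $E\cap\inter X$ as an elliptic operator with smooth
coefficients and no term of order zero. The restriction of $w$ to $E$ solves
an equation for this operator in $\Omega$, with a smooth right-hand side.

We shall use the following fact twice:
\begin{equation}
\begin{minipage}{0.85\textwidth}
There is a vertical segment in $E$, rising from a point of $\Omega$ to a point
outside $\overline\Omega$, on which all slacks other than $P_g$ are positive.
\end{minipage}
\label{eq:segment}
\end{equation}
To see it, take $p\in K$ at which only the constraint of $g$ is an equality.
By Lemma~\ref{l:reg}, $p=\nabla w(x^*)$ for some $x^*\in\overline\Omega$, and
after scaling $x^*\in E$. By (\ref{eq:ray}) the other slacks are positive on
the whole ray above $x^*$. Take a long piece of this ray and shift it slightly
so that it starts in $\Omega$.

Say that a lower semicontinuous function $U$ on an open part of $E$ is of
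{\it class} ${\cal S}(M)$ if
\[
L\varphi\le M\quad\hbox{whenever $\varphi$ touches $U$ from below at a point
where }\varphi_z<0 .
\]
This is a weak way of saying that $U$ is a supersolution for the diffusion
reflected downwards at the wall. It does not refer to the position of the
wall.

Fix also a second stock $j\ne i$. For $x$ in the interior of $X$ define
\begin{equation}
S_h(x)=\frac1{h^2}\min_{b:\ b_j=h}\big[w(T_bx)+w(T_{-b}x)-2w(x)\big],\qquad
s(x)=\liminf_{h\downarrow0,\ x'\to x}S_h(x'),
\end{equation}
where $T_{\pm b}x$ are required to lie in $X'$. By Lemma~\ref{l:reg} the
minimum is attained, and $S_h$ is locally bounded uniformly in small $h$. The
function $s$ is non-negative and lower semicontinuous. Near a point of
$\Omega$ we have $D^2w>0$, so the minimizing $b$ is $O(h)$, and
\begin{equation}
s=\min_{a:\ a_j=1}H_a>0\qquad\hbox{on }\Omega .
\label{eq:s}
\end{equation}
Thus $s$ is the curvature of $w$ in stock $j$ after the best hedge with the
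other securities.

The function $s$ obeys Harnack's inequality on interior balls of
$\Omega\cap E$. Indeed, by (\ref{eq:Ha}), $LH_a=-k$ with a constant $k\ge0$.
On a ball of radius $r$, with a fixed enlargement inside $\Omega$, we have
$\sup H_a\le C(\inf H_a+kr^2)$ and also $\inf H_a\ge ckr^2$. The constants do
not depend on $a$.

\begin{lemma}
\label{l:super}
(i) There is $M$ such that every slack $P_{g'}$, including $P_g$, is of class
${\cal S}(M)$ on the part of $O_g\cap E$ in a fixed neighbourhood of
$\overline\Omega\cap E$.

(ii) The function $s$ is of class ${\cal S}(0)$ on $O_g\cap E$.
\end{lemma}

\begin{proof}
(i) Let $\varphi$ touch $P_{g'}$ from below on $E$ at $\bar x$, with equal
values and with $g\cdot\nabla\varphi=-\varphi_z>0$. Put $\hat\varphi=\varphi$
in the model problem, and $\hat\varphi=\varphi/m$ in the full problem, where
$P_{g'}$ is homogeneous of degree $-1$. Then $\hat\varphi$ touches $P_{g'}$ in
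the whole space. We make the contact strict by subtracting $|x-\bar x|^4$.

As $t\downarrow0$, the function $[w(x)-w(x-tg')]/t-\hat\varphi(x)$ has local
minima $x_t\to\bar x$. Differentiation along $g$ gives
\[
P_g(x_t)=P_g(x_t-tg')+t\,g\cdot\nabla\hat\varphi(x_t)>0 .
\]
So $x_t\in\Omega$, and $w$ is smooth near $x_t$. The function
$(w-t\hat\varphi)(\,\cdot+tg')$ touches $w$ from above at $x_t-tg'$. Apply (a)
there and subtract the equation $Lw+f=0$ at $x_t$. Since $D^2w$ is bounded,
and $f$ and the coefficients of $L$ are smooth, we get
$tL\hat\varphi(x_t)\le Ct+o(t)$ with $C$ independent of $\varphi$. Thus
$L\hat\varphi(\bar x)\le C$. Finally, $L\varphi-L\hat\varphi$ is controlled at
$\bar x$ by $\varphi$ and $\nabla\varphi$. These are bounded because $P_{g'}$
is Lipschitz.

(ii) Let $\varphi$ touch $s$ strictly from below on $E$ at $\bar x$, with
$g\cdot\nabla\varphi>0$. Along a sequence $h\downarrow0$, the function
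$S_h-\varphi$ has local minima $x_h\to\bar x$. In the full problem they are
also local minima in the whole space, by homogeneity. Let $b$ be optimal at
$x_h$, and put $x^\pm=T_{\pm b}x_h$.

The $j$th component of $g$ is zero. We may therefore move either of $x^+$ and
$x^-$ along $g$, with the midpoint following at half the speed, without
changing $b_j$. Minimality gives
\[
P_g(x^\pm)=P_g(x_h)+\tfrac12h^2\,g\cdot\nabla\varphi(x_h)>0 .
\]
Since $w(x^+)+w(x^-)-2w(x_h)=O(h^2)$, the points $x^\pm$ stay in a compact
subset of $X'$. Moreover $w$ is affine between any pair of their limits. Hence
$\nabla w(x^\pm)\to\nabla w(\bar x)$, and the other slacks are also positive
at $x^\pm$. So $x^\pm\in\Omega$ for small $h$.

Now keep $b$ fixed. The function $\frac12(w\circ T_b+w\circ T_{-b}-h^2\varphi)$
is $C^2$ near $x_h$ and touches $w$ from above there. By (a) and the convexity
of $f$,
\[
h^2L\varphi(x_h)\le2f(x_h)-f(x^+)-f(x^-)\le0 .\qedhere
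\]
\end{proof}

The next lemma carries a lower bound from the bottom of a vertical cylinder up
to and through the wall. The origin of the coordinates is any point of
$\overline\Omega\cap E$.

\begin{lemma}
\label{l:hopf}
For each $\theta\in(0,1]$ there is $\kappa>0$ such that the following holds
for all small $r$. Let $D\subset\R^{n-1}$ be an open ball of radius $\theta r$
with $0\in\partial D$. Let $U\ge0$ be lower semicontinuous on
$\overline D\times[-r,3r]$ and of class ${\cal S}(M)$ in its interior. Suppose
that $U\ge u>0$ on $\overline D\times\{-r\}$ and that $Mr^2\le\kappa u$. Then
\[
U(y,z)\ge\frac{\kappa u}{r}\,\dist(y,\partial D)\qquad\hbox{on }D\times[-r,r].
\]
\end{lemma}

\begin{proof}
Let $y_*$ be the centre of $D$, and put
\[
\chi=\Big(1-\frac{|y-y_*|^2}{\theta^2r^2}\Big)e^{-z/r}-\Big(\frac zr-1\Big)_+^3,
\qquad R=\{\chi>0,\ z>-r\}\subset D\times(-r,2r).
\]
We have $\chi_z<0$ on $R$, and $r|\nabla\chi|$ is bounded below on
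$\overline R$. For a large $\alpha$, independent of $r$, the function
$\varphi=e^{\alpha\chi}-1$ therefore satisfies $L\varphi\ge r^{-2}$ on $R$.
Let $\beta=1/\max_{\overline R}\varphi$. Then $U-\beta u\varphi\ge0$ on
$\partial R$. A minimum inside $R$ would give $\beta u\le Mr^2$, which is
excluded if $\kappa<\beta$. So $U\ge\beta u\alpha\chi$ on $\overline R$, and
the claim follows for small enough $\kappa$.
\end{proof}

\subsection{Where two walls meet}

The mechanism is a conflict between two orders of magnitude. At distance $r$
from a point where stock $j$ is traded, its slack is at most of order $r^2$,
so the curvature $s$ is at most of order $r$. If the wall of $g$ ends at that
point in an obtuse angle, the supersolution $s$ has to be much larger than
$r$.

\begin{proposition}
\label{p:edge}
Let $x^0=(0,0)\in\partial\Omega\cap E$. Suppose that near $x^0$ we have
$\Omega\cap E=\{z<\ell(y)\}$ with $\ell$ Lipschitz. Suppose also that there is
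an open ball $D$ with $0\in\partial D$ such that $(y,\ell(y))\in O_g$ for all
$y\in D$. Then $x^0\in O_g$.
\end{proposition}

\begin{proof}
By (\ref{eq:ray}), the part of the cylinder $D\times\R$ near $x^0$ lies in
$O_g$, and $P_g$ vanishes in it on and above the graph. In particular
$P_g(x^0)=0$. Assume that $P_{g'}(x^0)=0$ for some $g'\ne g$. The two slacks
of one stock cannot vanish together, so $g'$ is a trade in a stock $j\ne i$.
We use this $j$ in the definition of $s$.

Let $\nu$ be the inner unit normal of $D$ at $0$, and let $D_t\subset D$ be
the ball with centre $t\nu$ and radius $t$. Put $x^r=(0,-r)$. Fix $\eta>0$ so
small that, for small $r$, the ball $B(x^r,4\eta r)$ of $E$ lies in $\Omega$
and $|\ell|\le r$ on $D_{\eta r}$. The disc
$\Gamma_r=\overline D_{\eta r}\times\{-r\}$ lies in $B(x^r,3\eta r)$.

\medskip
{\it Step 1: $P_{g'}(x)=o(|x|)$ as $x\to0$ in $E$.}
The slack $P_g$ vanishes on the graph over $D_{\eta r}$. Lemmas~\ref{l:super}
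and~\ref{l:hopf} therefore force
\begin{equation}
\min_{\Gamma_r}P_g=O(r^2).
\label{eq:fit}
\end{equation}
Every sequence $r\to0$ has a subsequence along which the functions
\[
r^{-2}\big[w(rx)-w(0)-r\nabla w(0)\cdot x\big],\qquad x=(y,z),
\]
converge locally in $C^1$ to a convex function $W$ with Lipschitz gradient,
and $\ell(ry)/r$ converges to a Lipschitz function $\ell_0$. Below the graph
of $\ell_0$ the function $L_0W$ is constant, where $L_0$ is the principal part
of $L$ frozen at $x^0$.

The function $-W_z=\lim P_g(rx)/r$ is non-negative everywhere and
$L_0$-harmonic below the graph. By (\ref{eq:fit}) it vanishes at a point below
the graph, hence at all such points. Since $W_z$ is non-decreasing in $z$, it
vanishes identically. So $W$ does not depend on $z$, and $L_0W$ is constant on
all of $\R^n$. By Liouville's theorem $W$ is a quadratic form.

On $E$, the slack $P_{g'}$ is a smooth function of $x$ and of the gradient of
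$w$ along $E$. In the full problem this uses Euler's relation
$x\cdot\nabla w=-1$. Hence $P_{g'}(rx)/r$ converges locally uniformly to a
linear function. That function is non-negative, so it is zero.

\medskip
{\it Step 2: $s(x^r)=O(r)$.}
If $\min_{\Gamma_r}P_{g'}>Mr^2/\kappa$ for one small $r$, then
Lemma~\ref{l:hopf} gives $P_{g'}(t\nu,0)\ge ct$ for small $t$, with $c>0$.
This contradicts Step 1. So $\min_{\Gamma_r}P_{g'}=O(r^2)$.

Differentiating $Lw+f=0$ and using the bound on $D^2w$, we see that $LP_{g'}$
is bounded on $\Omega\cap E$. Harnack's inequality gives $P_{g'}=O(r^2)$ on
$B(x^r,3\eta r)$. The interior gradient estimate then gives
$\nabla P_{g'}(x^r)=O(r)$. In the full problem the derivative transversal to
$E$ is covered by homogeneity. Since $g'_j=\pm1$, (\ref{eq:s}) yields
\[
s(x^r)\le C\,g'^TD^2w(x^r)\,g'=C\,g'\cdot\nabla P_{g'}(x^r)=O(r).
\]

\medskip
{\it Step 3: $s(x^r)/r\to\infty$.}
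Call $k>0$ a {\it slope} if, for some $C$,
\begin{equation}
s(y,z)\ge k\,\nu\cdot y-C|y|^2\qquad\hbox{in a neighbourhood of }x^0 .
\label{eq:slope}
\end{equation}
Note that $\nu\cdot y-|y|^2/(2t)$ is at most $\dist(y,\partial D_t)$ inside
$D_t$, and at most zero outside. Since $s>0$ on $\Omega$,
Lemmas~\ref{l:super} and~\ref{l:hopf}, used at one fixed scale, show that
slopes exist.

Let $k$ be a slope. For small $r$, (\ref{eq:slope}) gives
$s(\eta r\nu,-r)\ge k\eta r/2$. By Harnack's inequality,
\begin{equation}
s\ge\delta kr\qquad\hbox{on }B(x^r,3\eta r),
\label{eq:harnack}
\end{equation}
where $\delta>0$ depends on neither $k$ nor $r$. Put
$\theta=\min(\eta,\delta/4)$ and
\[
U=s-k\,\nu\cdot y+C|y|^2 .
\]
This function is non-negative near $x^0$. It differs from $s$ by a smooth
function of $y$ alone, so it is of class ${\cal S}(M')$ in the cylinder, with
$M'$ independent of $r$. On $\overline D_{\theta r}\times\{-r\}$ we have
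$U\ge\delta kr-2\theta kr\ge\delta kr/2$.

For small $r$ we may therefore apply Lemma~\ref{l:hopf} with $u=\delta kr/2$.
It gives $U\ge\frac12\kappa\delta k\dist(y,\partial D_{\theta r})$ on
$D_{\theta r}\times[-r,r]$. Hence $(1+\kappa\delta/2)k$ is again a slope. The
factor does not depend on $k$, so there are arbitrarily large slopes. By
(\ref{eq:harnack}), $s(x^r)/r\to\infty$. This contradicts Step 2.
\end{proof}

\begin{corollary}
\label{c:normal}
Suppose that $\Omega$ is convex. Let $x\in X$ be a boundary point of $\Omega$
with a unique supporting hyperplane, and let $N$ be the outer normal. If
$N\cdot g<0$, then $P_g$ is the only slack that vanishes at $x$. In
particular, $N\cdot g<0$ for at most one trade.
\end{corollary}

\begin{proof}
Fix $g$. The projection $Y$ of $\Omega\cap E$ on the $y$ coordinates is open
and convex. The upper boundary of $\Omega\cap E$ over $Y$ is the graph of a
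concave, hence locally Lipschitz, function $\ell$. The set
$Y_0=\{y\in Y:(y,\ell(y))\in O_g\}$ is open, and it is non-empty by
(\ref{eq:segment}).

If $Y_0\ne Y$, choose a point of $Y_0$ which is closer to $Y\setminus Y_0$
than to $\partial Y$. The largest ball in $Y_0$ about this point has a
boundary point in $Y\setminus Y_0$. This contradicts
Proposition~\ref{p:edge}. So $P_g$ is the only vanishing slack on the whole
graph.

If $N\cdot g<0$, then $x+tg\in\Omega$ for small $t>0$. Hence $x$, scaled to
$E$ in the full problem, lies on the graph.
\end{proof}

\subsection{The model problem}
\label{ss:model}

Say that a trade $g=\pm e_i$ has a {\it flat wall with normal} $\nu$, where
$\nu\cdot e_i\ne0$, if the following holds. Some ball in $O_g$ is cut in half
by a plane normal to $\nu$, almost all of one half lies in $\Omega$, and
$P_g=0$ on the other half.

\begin{lemma}
\label{l:flat}
Let $\nu^1,\dots,\nu^n$ be linearly independent. Suppose that for each $i$
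both trades $\pm e_i$ have a flat wall with normal $\nu^i$. Then each $\nu^i$
is a multiple of $e_i$, and $B$ is diagonal.
\end{lemma}

\begin{proof}
In the inner half ball $Lw+f=0$ almost everywhere, hence classically. So
$L\partial_iw=-(Bx)_i$ there. Since $\partial_iw=\pm c_i$ on the plane,
$\partial_iw$ is smooth up to it. The argument for (\ref{eq:fit}) applies at
each point of the plane, and shows that $\nabla\partial_iw=0$ there.

Write the two planes as $t_\pm=\nu^i\cdot x-d_\pm=0$. The map
$q\mapsto L(t_\pm^2q)$ is injective on affine functions, hence bijective. Each
of the two Cauchy problems therefore has a polynomial solution. By Holmgren's
uniqueness theorem and analyticity on the connected set $\Omega$,
\[
\partial_iw=c_i+t_+^2q_+=-c_i+t_-^2q_-\qquad\hbox{on }\Omega,
\]
with $q_\pm$ affine. This identity of polynomials shows that the planes are
distinct, and that $q_+$ is constant on $\{t_-=0\}$. So
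$\partial_iw=h_i(\nu^i\cdot x)$ for a polynomial $h_i$. Its derivative
vanishes at $d_\pm$ but not identically, so $h_i'$ is not constant.

For $i\ne j$, symmetry of the Hessian gives
$\nu^i_j\,h_i'(\nu^i\cdot x)=\nu^j_i\,h_j'(\nu^j\cdot x)$. The two arguments
are independent variables, so $\nu^i_j=0$. Then $\partial_i\partial_jw=0$ on
$\Omega$, and $B_{ij}=-L\partial_i\partial_jw=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:model}]
Suppose that $\Omega$ is convex. By Corollary~\ref{c:normal}, the normal has
only one non-zero coordinate wherever it is unique. A convex body is the
intersection of its supporting half-spaces at such points, so $\Omega$ is a
box with sides parallel to the axes. By the corollary and (\ref{eq:ray}), the
trades $\pm e_i$ have flat walls with normal $e_i$. By Lemma~\ref{l:flat}, $B$
is diagonal. The diagonal case is (\ref{eq:box}).
\end{proof}

\subsection{The full problem}

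Here the buying and selling directions of a stock are not opposite, and this
rules out the analogue of the box as well.

\begin{proof}[Proof of Theorem~\ref{t:market}]
Suppose that $\Omega$ is convex. Take $g=g_1^+$, and a point $x$ of the graph
in the proof of Corollary~\ref{c:normal} at which $\ell$ is differentiable.
The outer normal $N$ of the cone $\Omega$ at $x$ is unique, and
\[
N\cdot x=0,\qquad N\cdot g_1^+<0 .
\]
By the corollary, $N\cdot g_j^\pm\ge0$ for $j\ge2$, that is,
\[
(1+\gamma_j^+)N_0\le N_j\le(1-\gamma_j^-)N_0 .
\]
Since $\gamma_j^++\gamma_j^->0$, this gives $N_0\le0$, and then $N_j\le0$.
Also $N_1<(1+\gamma_1^+)N_0\le0$. All coordinates of $x$ are positive, so
$N\cdot x<0$. This is a contradiction.
\end{proof}

\section{Potentials and the Fokker-Planck approach}
\label{s:potential}

We return to the method of~\cite{AM}, in the model problem. A control with
drift $-A\nabla V$ satisfies detailed balance, and its stationary density
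$\rho$ is proportional to $e^{-V}$. Its mean loss per unit time is
\begin{equation}
J(\rho)=\int\tfrac12x^TBx\,\rho\,dx+\sum_ic_i\int|(A\nabla\rho)_i|\,dx .
\end{equation}
Let $\Lambda_{\rm pot}$ be the infimum of $J$ over smooth positive probability
densities. Deep pits arise as limits of such densities. For one stock,
\cite{AM} found $\Lambda_{\rm pot}=\Lambda$.

\begin{theorem}
\label{t:pot}
In the model problem $\Lambda_{\rm pot}\ge\Lambda$, with equality if and only
if both $A$ and $B$ are diagonal.
\end{theorem}

\begin{proof}
Extend $J$ to densities of bounded variation, for which $F=A\nabla\rho$ is a
vector measure. Let $w$ be a solution and put $\psi=Lw+f$. By (a), $\psi\ge0$
almost everywhere. Since $\nabla w$ is bounded and Lipschitz, integration by
parts gives
\begin{equation}
J(\rho)-\Lambda=\int\psi\rho\,dx
+\sum_i\int\big(c_i\,d|F_i|+\partial_iw\,dF_i\big).
\label{eq:gap}
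\end{equation}
Every term is non-negative, so $\Lambda_{\rm pot}\ge\Lambda$. If $A$ and $B$
are diagonal, the uniform density on the box (\ref{eq:box}) has
$J=\sum_i(B_{ii}d_i^2/6+c_iA_{ii}/d_i)=\Lambda$. Convolution with a narrow
Gaussian then shows that $\Lambda_{\rm pot}=\Lambda$.

Conversely, suppose that $\Lambda_{\rm pot}=\Lambda$. A minimizing sequence
has bounded variation and bounded second moments. A subsequence converges in
$L^1$ to a density $\rho$ with $J(\rho)\le\Lambda$. All terms in
(\ref{eq:gap}) then vanish. Thus $\psi\rho=0$ almost everywhere, and $F_i$ is
concentrated on $\{|\partial_iw|=c_i\}$, with sign opposite to that of
$\partial_iw$. In particular $\rho$ equals a constant $\rho_0$ on $\Omega$.

We claim that $\rho_0>0$. We have $(A\nabla w)\cdot\nabla\rho\le0$ as a
measure. Let $\Phi_t$ be the flow of the Lipschitz field $-A\nabla w$. After
mollifying $\rho$, the inequality holds up to an error which tends to zero in
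$L^1$. Since $\Phi_t$ is bi-Lipschitz, it follows that
$\rho\le\rho\circ\Phi_t$ almost everywhere. The flow converges to the unique
minimum point of $w$, which lies in $\Omega$. Hence $\rho\le\rho_0$, and the
claim follows.

Now fix $g=\pm e_i$. By (\ref{eq:ray}), $Lw$ is almost everywhere constant
along almost every vertical ray in $\{P_g=0\}$. Since $f$ is strictly convex,
$\psi\ne0$ almost everywhere on that set. Therefore
$\rho=\rho_0{\bf 1}_\Omega$ almost everywhere in $O_g$.

In $O_g$ only the component $F_i$ can be non-zero, and it has a fixed sign. So
on any convex open subset of $O_g$, the density $\rho$ is a monotone function
of $\nu^i\cdot x$, where $\nu^i=A^{-1}e_i$. Apply this to a thin convex
neighbourhood of the segment (\ref{eq:segment}). There $\rho$ jumps from
$\rho_0$ to $0$ across a plane, so $g$ has a flat wall with normal $\nu^i$. By
Lemma~\ref{l:flat}, $A^{-1}$ and $B$ are diagonal.
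\end{proof}

Equality never occurs for the coefficients (\ref{eq:AB}) of a market with
$n\ge2$ and $\pi^*$ interior to $\Delta$. Indeed, if $\Sigma$ is diagonal then
all $\mu_k$ are positive, and for $i\ne j$
\[
2A_{ij}=\pi_i^*\pi_j^*\,(\pi^*\cdot\mu-\mu_i-\mu_j).
\]
This is negative when $\mu_i$ is the largest mean return. In the small-cost
model of such a market, controls that satisfy detailed balance therefore fall
short of the optimum by a positive amount, even if the stocks are
uncorrelated.

The three theorems are qualitative. They do not estimate how far the holding
region is from its convex hull, nor how much growth is lost by using a convex
region or a potential in its place.

\end{document}
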